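# Decision Boundary Growth under Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much larger the decision boundary of a Gaussian-smoothed classifier can be than that of its base classifier. With two classes in $\mathbb R^d$, surface area grows by at most a factor $O(\sqrt{d\log d})$, for every base classifier and every noise level, and this factor is tight. To our knowledge, no finite factor was known in any dimension above one. With three classes no finite factor exists, even in the plane. The same analysis gives the worst-case volume of inputs on which Monte Carlo prediction abstains. It also shows that Gaussian surface area can grow from $\Gamma$ to order $\Gamma^2\log\Gamma$, and no further.

## 1 Introduction

The inputs that admit a small adversarial perturbation are those near the decision boundary. For a bounded, piecewise smooth boundary of area $A$, the inputs within distance $r$ have volume $2rA+o(r)$. Boundary area therefore measures how much of the input space is exposed to very small attacks.

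Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) replaces a base classifier $f$ by the classifier $g$ that takes a vote of $f$ under Gaussian noise. Cohen et al. certify $g$ one input at a time, with a radius that depends on how lopsided the vote is. They also show that a two-class linear classifier is unchanged by smoothing. For any other base classifier, the comparison between $f$ and $g$ raises a basic question:

*Can smoothing make the decision boundary larger, and if so, by how much?*

With two classes on the line it cannot, because Gaussian convolution never creates sign changes. In higher dimension the certificate gives no answer. The vote can be almost tied on a large region, and there an arbitrarily faint pattern can decide the winner.

We answer the question up to constant factors (Table 1). The main step is an inequality that limits how close to a tie the vote can be, and on how large a set, in terms of the boundary area of $f$.

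**Table 1.** Worst-case effect of smoothing at noise level $\sigma$. Each rate comes with matching upper and lower bounds.

| Quantity | Classes | Worst case |
|---|---|---|
| Area of $g$ / area of $f$ | 2 | $\Theta(\sqrt{d\log 2d})$ |
| Area of $g$ / area of $f$, for $d\ge2$ | 3 | unbounded |
| Abstention volume with $n$ samples / area of $f$, for large $n$ | 2 | $\Theta(\sigma\sqrt{\log 2d/\log n})$ |
| Gaussian area of $g$, when that of $f$ is at most a large $\Gamma$ | 2 | $\Theta(\Gamma^2\log\Gamma)$ |

These are worst-case statements. Our extremal classifiers have exponentially small vote margins, so they do not conflict with any certificate. We make no claim that trained networks resemble them.

## 2 Related Work

**Geometry of smoothed classifiers.** Smoothed class probabilities satisfy Lipschitz and second-order bounds (Salman et al., 2019; Levine et al., 2020). These bounds do not control the area of a given level set. Mohapatra et al. (2021) showed that smoothing can shrink bounded decision regions until they vanish.

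**Random thresholds.** If the smoothed probability is cut at a random level, the coarea formula bounds the expected boundary area. Kothari et al. (2014) and Neeman (2014) use this to test surface area. Lange et al. (2026) use random thresholds to learn classifiers with small boundary volume. The averaging argument says nothing about the one level, $1/2$, that defines $g$.

**Heat flow.** The boundary of a two-class $g$ lies in the zero set of a solution of the heat equation. In one dimension the number of zeros cannot increase, by Sturm's theorem (see Angenent, 1988). In higher dimension, Lin (1991) and Huang and Jiang (2024) bound the local measure of the zero set in terms of doubling ratios of the solution. Huang and Jiang also show that this measure can increase, while its Hausdorff dimension cannot. The map $f\mapsto g$ is one step of the scheme of Merriman et al. (1992), which decreases a nonlocal substitute for area (Esedoğlu and Otto, 2015). Our bound concerns the area itself, and it is linear in the initial area.

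**Techniques.** Counting zeros by complex extension and Jensen's formula is the method of Donnelly and Fefferman (1988). The link between Gaussian area $\Gamma$ and Hermite degree $\Gamma^2$ is due to Klivans et al. (2008). Kane (2011) bounded the Gaussian area of polynomial threshold functions by counting zeros on a random ellipse, and we use the same ellipse. Our Lemma 8 is in the spirit of the small-value estimates of Carbery and Wright (2001) and Nazarov et al. (2003). Our lower bound uses superoscillation (Berry, 1994), the local imitation of a high frequency by lower ones.

## 3 The boundary of the smoothed classifier

Let $f:\mathbb R^d\to\mathcal Y$ be measurable and deterministic, with $\mathcal Y$ finite. Set
$$p_c(x)=\mathbb P(f(x+\varepsilon)=c),\qquad g(x)=\arg\max_c p_c(x),\qquad \varepsilon\sim\mathcal N(0,\sigma^2I).$$
The *area* of a classifier is
$$A(f)=\tfrac12\sum_{c}\operatorname{Per}\{f=c\},$$
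where $\operatorname{Per}$ is De Giorgi's perimeter. For a piecewise smooth boundary this is the usual surface area.

With two classes we take $\mathcal Y=\{\pm1\}$. Then $g=\operatorname{sign}H$, where $H(x)=\mathbb Ef(x+\varepsilon)$ is the *margin*. Ties have measure zero, since Gaussian convolution is injective and produces analytic functions. The letters $C,c$ denote positive constants, universal unless stated otherwise. By scaling, all proofs take $\sigma=1$.

### 3.1 Area guarantee

**Theorem 1.** *For every $d$, every $\sigma>0$, and every two-class base classifier $f$,*
$$A(g)\le C\sqrt{d\log 2d}\;A(f).$$

Three remarks:

- No regularity of $f$ is needed beyond $A(f)<\infty$.
- Against one fixed perturbation $\delta$, the factor $\sqrt d$ disappears. The proof shows that $\{x:g(x+\delta)\ne g(x)\}$ has volume at most $C\|\delta\|\sqrt{\log 2d}\,A(f)$.
- Apply the theorem to each superlevel set of a real-valued function and use the coarea formula. It follows that median smoothing (Chiang et al., 2020) increases total variation by at most the same factor.

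Neither the square root nor the logarithm can be improved.

**Theorem 2.** *For every $d$ and $\sigma>0$ there is a two-class base classifier with $0<A(f)<\infty$ and*
$$A(g)\ge c\sqrt{d\log 2d}\;A(f).$$

Theorem 1 rests on the following bound on near-ties.

**Proposition 1.** *For every two-class base classifier,*
$$\int_{\{|H|\le 4/5\}}\sqrt{\log(1/|H(x)|)}\;dx\le C\sigma\sqrt{\log 2d}\;A(f).$$

Appendix A proves these three statements in full. Here is the idea behind the upper bounds.

*Proof sketch.* Suppose $f$ has area $N\gg1$ per unit volume in some region. Then a constant share of its energy lies at frequencies $O(N)$, which smoothing damps by a factor no smaller than $e^{-CN^2}$. So $|H|\ge e^{-CN^2}$ at some nearby point. Analyticity spreads this to most nearby points, at the price of a factor $\log d$ in the exponent. This gives Proposition 1.

Next, where $H$ has size $e^{-L}$, Jensen's formula allows only $O(\sqrt L)$ zeros per unit length along a line. Passing from lines to area costs a factor $\sqrt d$. ∎

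### 3.2 More than two classes

The CERTIFY procedure of Cohen et al. (2019) requires an absolute majority. Applying Theorem 1 to each class against the rest gives, for any number of classes,
$$\sum_c\operatorname{Per}\{p_c>\tfrac12\}\le C\sqrt{d\log 2d}\;A(f).$$
The plurality rule that defines $g$ behaves differently.

**Theorem 3.** *For every $d\ge2$, $\sigma>0$ and $\Lambda>0$ there is a three-class base classifier with $0<A(f)<\infty$ and $A(g)>\Lambda A(f)$.*

### 3.3 Abstention

With two classes, the PREDICT procedure of Cohen et al. draws $n$ noisy votes. It abstains unless a two-sided binomial test rejects a fair coin at level $\alpha$. Define the *abstention volume*
$$V_n(f)=\int\mathbb P(\text{PREDICT abstains at }x)\,dx.$$

**Theorem 4.** *Let $0<\alpha\le\frac12$ and $n\ge64\log^2(2/\alpha)$. Every two-class base classifier satisfies*
$$V_n(f)\le C\sigma\sqrt{\frac{\log 2d}{\log n}}\;A(f).$$
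*For every $d$ and every sufficiently large $n$, some $f$ with $0<A(f)<\infty$ attains this bound up to a universal constant.*

The ImageNet abstention rates reported by Cohen et al. fall roughly like $n^{-1/2}$. Theorem 4, proved in Appendix B, shows that boundary area alone guarantees only logarithmic decay.

### 3.4 Gaussian inputs

Area can also be weighted by a data distribution. Let $\Gamma_s(f)$ be the standard Gaussian surface area of $z\mapsto f(sz)$. Equivalently, it is $s$ times the integral of the $\mathcal N(0,s^2I)$ density over the boundary of $f$. If $g$ receives inputs at scale $s$, then $f$ receives them at scale $s'=\sqrt{s^2+\sigma^2}$.

**Theorem 5.** *Fix $s/\sigma$. As $\Gamma\to\infty$, the supremum of $\Gamma_s(g)$, over all dimensions and all two-class $f$ with $\Gamma_{s'}(f)\le\Gamma$, is $\Theta(\Gamma^2\log\Gamma)$. The constants depend only on $s/\sigma$.*

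The proof is in Appendix C.

## 4 Examples

We give two explicit constructions. Write $\mathsf Su(x)=\mathbb Eu(x+Z)$ with $Z\sim\mathcal N(0,I)$. Let $\varphi$ be the standard Gaussian density, let $\{t\}$ be the fractional part of $t$, and put
$$\Pi(y)=\prod_{i=1}^k\sin(\omega y_i).$$
Note that $\|\nabla\Pi\|\le\omega$. We use four tools here and in the appendices.

**Slicing.** Let a set of locally finite perimeter have reduced boundary $\Sigma$ and normal $\nu$. For a unit vector $e$ and an open set $U$, the integral $\int_{\Sigma\cap U}|\langle\nu,e\rangle|$ equals the integral, over lines parallel to $e$, of the number of jumps of the indicator in $U$ (Ambrosio et al., 2000, §3.11). Regions cut out by analytic functions have locally finite perimeter.

**Averaging.** Let $|u|\le1$ have period $2\pi/N$ in one coordinate, with $N\ge1$. Let $\bar u$ be its average over that coordinate. Fourier expansion gives
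$$|\mathsf Su-\mathsf S\bar u|\le\sum_{l\ne0}e^{-l^2N^2/2}\le3e^{-N^2/2}.\tag{1}$$

**Counting.** Suppose $|H-B\,\Pi(y)|\le\eta B$, with $B>0$, whenever the coordinates other than $y$ lie in some open set. Choose $\delta\in(0,\pi/2)$ with $\sin^k\delta>\eta$. For each $i$, consider the boxes in which $\omega y_i$ is within $\delta$ of $\pi\mathbb Z$ and no other $\omega y_j$ is. These boxes are disjoint, and $g$ changes sign on every segment that crosses one in the $y_i$ direction.

By slicing, $g$ has area at least $(1-2\delta/\pi)^{k-1}k\omega/\pi$ per unit volume over that open set. For fixed $k$ and $\eta\to0$, this is
$$(1-o(1))\,k\omega/\pi.\tag{2}$$

**Truncation.** Given a periodic classifier, keep it on $[-L,L]^d$ and assign one fixed class outside. The new walls have area $o(L^d)$. On $[-L+\sqrt L,L-\sqrt L]^d$, the class probabilities change uniformly by $o(1)$. Our lower bounds use only strict uniform inequalities for these probabilities. It therefore suffices to compare areas per unit volume.

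### Stripes that become a checkerboard

The constant in Theorem 2 is poor, but the main effect is visible in moderate dimension.

**Proposition 2.** *For $d\ge2$, the supremum of $A(g)/A(f)$ over two-class classifiers is at least $\sqrt{d-1}$.*

*Proof.* Let $k=d-1$ and $\omega=(N-1)/\sqrt k$. Set $f(x_0,y)=1$ exactly when
$$\{Nx_0/2\pi\}<\tfrac12\big(1+\Pi(y)/N\big).$$
The boundary consists of two nearly flat sheets per period. Its area is $(1+o(1))N/\pi$ per unit volume as $N\to\infty$.

By (1), $H=N^{-1}e^{-(N-1)^2/2}\,\Pi(y)+O(e^{-N^2/2})$. By (2), $g$ has area at least $(1-o(1))\sqrt k\,N/\pi$ per unit volume. ∎

### Three classes in a strip

*Proof of Theorem 3.* Let $N$ be large and $M=\lfloor N^{3/2}\rfloor$. Define
$$B(z)=\sum_{j=0}^Mb_jz^j=\frac{4^{-M}}8\prod_{i=1}^M\big(z-e^{(i-1/2)/M^2}\big),$$
so that $\sum|b_j|\le1/8$. Put $\psi(u)=b_je^{u^2/2}$ on $[j/M,(j+1)/M)$ for $0\le j\le M$, and $\psi=0$ elsewhere. Then $\psi$ is supported in $[0,2]$, satisfies $|\psi|\le1$, and has total variation at most 2. Moreover,
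$$\mathsf S\psi(x)=\varphi(x)\,B(e^{x/M})\int_0^{1/M}e^{xu}\,du.$$
At $x=0,1/M,\dots,1$ this alternates in sign. Its modulus there is at least $\varphi(1)(8M)^{-1}(8M^2)^{-M}$, which exceeds $6e^{-N^2/2}$ for large $N$.

Assign class 3 where $|x_1|>2$. Inside the strip, assign class 1 if $\{Nx_2/2\pi\}<\frac12(1+\psi(x_1))$, and class 2 otherwise. This boundary has length $O(N)$ per unit length of the strip.

For $0\le x_1\le1$ we have $p_3<1/3$, so class 3 does not win. By (1), $|p_1-p_2-\mathsf S\psi(x_1)|\le3e^{-N^2/2}$. Hence $g$ switches class at least $M$ times on every line across the strip, and $M/N\to\infty$.

For $d>2$, add unused coordinates. Finally, truncate all coordinates except $x_1$, with class 3 outside. ∎

## 5 Conclusion

Gaussian smoothing can enlarge a two-class decision boundary by a factor of order $\sqrt{d\log d}$, and by no more. The worst examples work by nearly cancelling the vote on a large region. Proposition 1 shows how much area the base classifier must spend to do this, and the same inequality governs abstention. With three classes a near-tie can be confined to a thin strip, which makes it much cheaper. Requiring an absolute majority restores the bound.

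## A Proofs of Theorems 1 and 2

### A.1 The upper bound

Assume $A(f)<\infty$. Write
$$\ell=\log(1/|H|),\qquad \Psi=\sqrt\ell\;\mathbf 1\{|H|\le4/5\}.$$
The Gaussian kernel shows that $H$ is 1-Lipschitz on $\mathbb R^d$ and extends to an entire function with
$$|H(x+iy)|\le e^{\|y\|^2/2}.\tag{3}$$

**Lemma 6 (zeros on a line).** *On any line, $H$ has at most $9\int\Psi$ zeros, where the integral is taken along the line.*

*Proof.* Let $F(t)$ be the restriction of $H$, parametrized by length. If $F\equiv0$, the integral is infinite. Otherwise, for each zero $t_0$, continuity gives $a>0$ such that
$$\max_I|F|=e^{-a^2},\qquad I=[t_0-a,t_0+a].$$
The Lipschitz bound gives $e^{-a^2}\le a$, so $a>1/2$ and $e^{-a^2}<4/5$. Thus $\int_I\Psi\ge2a^2$.

Apply Jensen's formula on the disc of radius $2ea$ about a maximizer of $|F|$ in $I$. Each zero in $I$ contributes at least 1. By (3), the mean of $\log|F|$ on the circle is at most $e^2a^2$. So $I$ contains at most $(e^2+1)a^2\le\frac92\int_I\Psi$ zeros.

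Any finite set of zeros is covered by a subfamily of these intervals in which no point lies in more than two. Sum over that subfamily. ∎

The next lemma is a standard consequence of Blaschke factorization.

**Lemma 7.** *Let $F$ be holomorphic on $|\operatorname{Im}z|<b$, with $|F|\le M$ and $\Lambda=\log(M/|F(0)|)<\infty$. Then $F$ has at most $C_b\Lambda$ zeros in $[0,2]$. If $t$ is uniform on an interval $J\subset[0,2]$ and $q\ge1$, then*
$$\big\|\log(M/|F(t)|)\big\|_q\le C_{b,q}\,\Lambda\log(4/|J|).$$

*Proof.* The map $w=\tanh(\pi z/4b)$ takes the strip onto the unit disc, and takes $[0,2]$ onto some $[0,r]$ with $r<1$. By Jensen's formula, there are at most $C_b\Lambda$ zeros $a_j$ in $|w|\le(1+r)/2$.

Divide $F/M$ by their Blaschke product. The quotient has modulus at most 1, has modulus at least $e^{-\Lambda}$ at 0, and has no zeros in that smaller disc. Harnack's inequality gives, on $[0,r]$,
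$$\log(M/|F|)\le C_b\Lambda+\sum_j\log(2/|w-a_j|).$$
The variable $w(t)$ has density at most $C_b/|J|$. So each summand exceeds $\lambda$ with probability at most $C_be^{-\lambda}/|J|$. Minkowski's inequality finishes the proof. ∎

Let $\gamma$ be the standard Gaussian measure, and let $T_\rho h(z)=\mathbb Eh(\rho z+\sqrt{1-\rho^2}Z)$. Let $X,Y$ be independent with law $\gamma$. We use three known inequalities, with norms taken under $\gamma$.

- **(G1)** (Ledoux, 1994.) If $h:\mathbb R^d\to\{\pm1\}$ has Gaussian area $\Gamma$, then $\mathbb P\big(h(Y)\ne h(Y\cos\theta+X\sin\theta)\big)\le\theta\Gamma$ for $0\le\theta\le\pi/2$.
- **(G2)** (Nelson, 1973.) $\|T_\rho h\|_2\le\|h\|_{1+\rho^2}$.
- **(G3)** (Borell, 1982.) If $h\ge0$ and $0\le\rho\le\tau\le\frac12$, then $\|T_\rho h\|_{-1}\ge\|h\|_{1-2\tau^2}$.

**Lemma 8 (near-ties in a Gaussian window).** *Let $h:\mathbb R^d\to\{\pm1\}$ have Gaussian area $\Gamma<\infty$. Put $K=1+\Gamma^2$ and $u=T_\rho h$, where $\rho$ lies in a fixed compact interval $\mathcal I\subset(0,1)$. With constants depending on $\mathcal I$ but not on $d$:*

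*(a) The set $E=\{|u|\ge e^{-C_0K}\}$ has $\gamma(E)\ge e^{-C_0K}$.*

*(b) For every $q\ge1$, $\ \|\log(1/|u|)\|_q\le C_qK\log2K$.*

*(c) $\mathbb E\big[\sqrt{\log(1/|u|)}\,\mathbf 1\{|u|\le4/5\}\big]\le C\,\Gamma\sqrt{\log(2+\Gamma)}$.*

*Proof.* (a) Let $W_j$ be the Hermite weight of $h$ in degree $j$, so that $\sum W_j=1$. For $\theta=1/(4\sqrt K)$, (G1) gives $\sum W_j\cos^j\theta\ge1/2$. Choose $1\le\lambda\le CK$ with $\cos^\lambda\theta\le\rho^2$. By convexity,
$$\|u\|_2^2=\sum W_j\rho^{2j}\ge\Big(\sum W_j\cos^j\theta\Big)^\lambda\ge2^{-\lambda}\ge2e^{-C_0K}$$
for a suitable $C_0$. Since $|u|\le1$, we also have $\|u\|_2^2\le\gamma(E)+e^{-2C_0K}$.

(b) Let $F(\theta)=u(Y\cos\theta+X\sin\theta)$, with Fourier coefficients $c_n$. The part of $u$ of degree below $|n|$ does not contribute to $c_n$. Hence $\mathbb E|c_n|^2\le\rho^{2|n|}$. Set
$$b=\tfrac12\log(1/\max\mathcal I),\qquad M=1+\sum_n|c_n|e^{b|n|}.$$
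Then $\mathbb EM\le C$, and almost surely $F$ extends holomorphically to $|\operatorname{Im}\theta|<b$ with $|F|\le M$.

Condition on $Y\in E$. Then $|F(0)|\ge e^{-C_0K}$. By Markov's inequality and (a), the conditional probability that $\log M>C_0K+\lambda$ is at most $Ce^{-\lambda}$. So $\log(M/|F(0)|)$ has conditional $L^{2q}$ norm at most $C_qK$.

Apply Lemma 7 with $J=[\pi/2-\tau,\pi/2]$, where $\tau=1/(2\sqrt K)$. For some fixed $\theta\in J$ we obtain
$$\int\log^{2q}(1/|u|)\,D\,d\gamma\le(C_qK\log2K)^{2q}.\tag{4}$$
Here $D=T_{\cos\theta}\mathbf 1_E/\gamma(E)$ is the conditional density of $Y\cos\theta+X\sin\theta$ with respect to $\gamma$.

Since $0\le\cos\theta\le\tau$, (G3) gives
$$\int D^{-1}d\gamma\le\gamma(E)^{1-1/(1-2\tau^2)}\le\gamma(E)^{-1/K}\le e^{C_0}.$$
Combining this with (4) by Cauchy–Schwarz proves (b).

(c) Let $\beta\le1/2$ be the mass of the rarer class $B$ of $h$. Taking $\theta=\pi/2$ in (G1) gives $\beta\le2\Gamma$. If $|u|\le4/5$, then $T_\rho\mathbf 1_B\ge1/10$. By (G2), this event has probability at most $100\beta^{2/(1+\rho^2)}$.

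Hölder's inequality and (b) now bound the expectation in (c) by $C\beta\sqrt{K\log2K}$. Finally, $\beta\sqrt K\le\beta+\beta\Gamma\le3\Gamma$. ∎

To apply this near a point $x$, take $h(z)=f(x+\sqrt{1+s^2}\,z)$ and $\rho=s/\sqrt{1+s^2}$. Then $u(z)=H(x+sz)$. Call the Gaussian area of this $h$ $\Gamma(x,s)$. By Fubini's theorem,
$$\int\Gamma(x,s)\,dx=\sqrt{1+s^2}\,A(f).\tag{5}$$

Where $\Gamma(x,s)$ is very large, the logarithm in Lemma 8(c) is too costly, and we use a wider window. Its width is set by the 1-Lipschitz function
$$r(x)=\min_y\max\big\{\|x-y\|,\sqrt{\ell(y)}\big\}.$$

**Lemma 9 (wide windows).**

*(a) $r(x)\le C_1(\sqrt d+\Gamma(x,1))$.*

*(b) If $s\ge1$ and $r(x)\le10s\sqrt d$, then*
$$\mathbb E\big[\ell(x+sZ)\,\mathbf 1\{\|Z\|\le2\sqrt d\}\big]\le Cs^2d\log2d.$$

*Proof.* (a) Use Lemma 8(a) with $s=1$. Gaussian concentration gives $\mathbb P(\|Z\|>\sqrt d+2\sqrt{C_0K})\le e^{-2C_0K}<\gamma(E)$. So some $z$ has both $\|z\|\le\sqrt d+2\sqrt{C_0K}$ and $\ell(x+z)\le C_0K$.

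(b) There is a point $x_1=x+sz_1$ with $\|z_1\|\le10\sqrt d$ and $\ell(x_1)\le100s^2d$. For $\lambda\in J=[1,1+1/d]$, substitute $z=z_1+\lambda(w-z_1)$ in the expectation.

If $\|z\|\le2\sqrt d$, then $\|w\|\le10\sqrt d$ and $\|w-z\|\le12/\sqrt d$, so $\varphi(z)\le e^{72}\varphi(w)$. The Jacobian is $\lambda^d\le e$. The expectation is therefore at most
$$e^{73}\int_{\|w\|\le10\sqrt d}\ell\big(x_1+\lambda s(w-z_1)\big)\,d\gamma(w).$$
Average over $\lambda\in J$. For each $w$, apply Lemma 7 to $F(\lambda)=H(x_1+\lambda s(w-z_1))$. By (3) we may take $b=1$ and $M=e^{200s^2d}$, so $\Lambda\le300s^2d$. ∎

**Proposition 1 (restated).** $\int\Psi\le C\sqrt{\log2d}\,A(f)$.

*Proof.* Let $s_*(x)=\max\{1,r(x)/(8\sqrt d)\}$ and
$$I(x,s)=\mathbb E\big[\Psi(x+sZ)\,\mathbf 1\{\|Z\|\le2\sqrt d,\ \ s/2\le s_*(x+sZ)\le s\}\big].$$
Since $\mathbb P(\|Z\|\le2\sqrt d)\ge3/4$, translating the variable $x$ gives
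$$\tfrac34\log2\int\Psi\le\int_1^\infty\!\!\int I(x,s)\,dx\,\frac{ds}s.\tag{6}$$

Suppose $I(x,s)\ne0$. The Lipschitz property of $r$ forces
$$s/4\le s_*(x)\le5s/4.\tag{7}$$
In particular $r(x)\le10s\sqrt d$. Lemma 9(b) and Cauchy–Schwarz then give
$$I(x,s)\le Cs\sqrt{d\log2d}.\tag{8}$$
We split (6) at the universal constant $s_0=\max\{4,C_1\}$.

*Case $s\le s_0$.* Use (8) if $\Gamma(x,s)\ge\sqrt d$, and Lemma 8(c) otherwise. Both give $I(x,s)\le C\Gamma(x,s)\sqrt{\log2d}$.

*Case $s>s_0$.* By (7), $s_*(x)>1$ and $r(x)\ge2s\sqrt d$. Lemma 9(a) then gives $s\sqrt d\le C_1\Gamma(x,1)$. So (8) yields $I(x,s)\le C\Gamma(x,1)\sqrt{\log2d}$. For fixed $x$, the values of $s$ allowed by (7) have $ds/s$-measure at most $\log5$.

By (5), each case contributes at most $C\sqrt{\log2d}\,A(f)$ to (6). ∎

**Theorem 1 (restated).** $A(g)\le C\sqrt{d\log2d}\,A(f)$.

*Proof.* Let $\Sigma$ be the reduced boundary of $\{H>0\}$. Slicing and Lemma 6 give $\int_\Sigma|\langle\nu,e\rangle|\le9\int\Psi$ for every unit vector $e$. The average of $|\langle\nu,e\rangle|$ over $e$ is at least $\sqrt{2/(\pi d)}$. Hence $A(g)\le C\sqrt d\int\Psi$, and Proposition 1 applies. ∎

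### A.2 The lower bound

Straight stripes of frequency $N$ leave a margin of about $e^{-N^2/2}$, which limits Proposition 2. We will bend the stripes. A tiny correction of lower frequency can then reduce the margin to $d^{-cN^2}$ on most of the space, and a finer checkerboard shows through.

**Lemma 10 (cancellation).** *There is a universal $R_0$ with the following property. Let $R_0\le R\le N$, $0<\omega\le N$ and $k\ge1$. Let $G:\mathbb R^m\to\mathbb R$ be smooth with $\|\nabla G\|\le1$, and put $\chi_x(\zeta)=\mathbb Ee^{i\zeta NG(x+Z)}$. Suppose that, for some $\Omega\subset\mathbb R^m$,*
$$\big|e^{\zeta^2N^2/4}\chi_x(\zeta)\big|\le e^{5N^2}\qquad(x\in\Omega,\ \zeta\in\mathbb C,\ |\zeta|\le R).\tag{9}$$
*Then some two-class classifier $f$ on $(x_0,x,y,w)\in\mathbb R\times\mathbb R^m\times\mathbb R^k\times\mathbb R^2$ has margin satisfying*
$$\big|H-\tfrac12N^{-4}e^{-k\omega^2/2}\,\Pi(y)\big|\le R^{-N^2/100}\qquad(x\in\Omega).\tag{10}$$
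*It has $\Gamma_s(f)\le CsN$ for all $s\ge1$. If $G$ is periodic in every coordinate, then so is $f$, and its area per unit volume is at most $CN$.*

*Proof.* **Bent stripes.** Start from $f_0=\operatorname{sign}\sin N(x_0+G(x))$. The Fourier series of the square wave converges boundedly, so
$$\mathsf Sf_0=\frac4\pi\sum_{l\ge1\text{ odd}}\frac{e^{-l^2N^2/2}}l\operatorname{Im}\big[e^{ilNx_0}\chi_x(l)\big].\tag{11}$$
The terms with $l>\sqrt{\log R}$ total at most $2R^{-N^2/2}$ in modulus.

**Extrapolation.** Let $1\le l\le\sqrt{\log R}$ and $p=\lfloor N^2/40\rfloor$. Take nodes $\zeta_j=-\frac12+j/p$ for $0\le j\le p$. Their Lagrange polynomials $\lambda_j$ satisfy
$$\sum_j|\lambda_j(l)|\le\sum_j\frac{(2lp)^p}{j!\,(p-j)!}\le(4el)^p.$$
Set $c_{lj}=\lambda_j(l)\,e^{-(l^2-\zeta_j^2)N^2/4}$. These coefficients are real and do not depend on $x$. Since $\log(4el)\le2.4\,l^2$ and $l^2-\zeta_j^2\ge3l^2/4$,
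$$\sum_j|c_{lj}|\le e^{-l^2N^2/8}.\tag{12}$$

Let $x\in\Omega$ and $\Xi(\zeta)=e^{\zeta^2N^2/4}\chi_x(\zeta)$. Hermite's remainder formula reads
$$\Xi(l)-\sum_j\lambda_j(l)\,\Xi(\zeta_j)=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{\Xi(\zeta)}{\zeta-l}\prod_j\frac{l-\zeta_j}{\zeta-\zeta_j}\,d\zeta.$$
For large $R_0$ we have $4l/R\le R^{-1/2}$. With (9), this gives
$$\Big|\chi_x(l)-\sum_jc_{lj}\chi_x(\zeta_j)\Big|\le2(4l/R)^{p+1}e^{5N^2}\le2R^{-N^2/80}e^{5N^2}.\tag{13}$$

Define the correction
$$q(x_0,x)=\frac4\pi\sum_{\substack{1\le l\le\sqrt{\log R}\\ l\text{ odd}}}\frac1l\sum_jc_{lj}\sin N\big(lx_0+\zeta_jG(x)\big).$$
By (12), $|q|+\|\nabla q\|\le CNe^{-N^2/8}$. By (11) and (13), for large $R_0$,
$$|\mathsf S(f_0-q)|\le\tfrac12R^{-N^2/100}\qquad(x\in\Omega).\tag{14}$$

**Realization with hard labels.** Let $\psi=\frac12\Pi(y)-(N^4-1)q$. Then $|\psi|\le1$ and $\|\nabla\psi\|\le N$. Reduce both coordinates of $w$ modulo $N^{-2}$, and call the set where $w\in[0,N^{-4})^2$ the *tubes*. Outside the tubes, set $f=f_0$. Inside them, set $f=1$ exactly when $w_1<\frac12N^{-4}(1+\psi)$.

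The tubes occupy a fraction $N^{-4}$ of space, so the average of $f$ over $w$ is
$$(1-N^{-4})f_0+N^{-4}\psi=(1-N^{-4})(f_0-q)+\tfrac12N^{-4}\,\Pi.$$
By (1), replacing $f$ with this average changes $H$ by at most $e^{-N^4}$. Together with (14), this proves (10).

**Area.** The boundary of $f$ lies in two families of surfaces. The first consists of the graphs $x_0=-G(x)+j\pi/N$, which have slope at most 1 and area $O(N)$ per unit volume. The second consists of the four walls and the dividing graph of each tube. These have width $N^{-4}$ and slope at most 1, and each tube lies in a cell of $w$-area $N^{-4}$. So they add $O(1)$ per unit volume.

The same count gives $\Gamma_s(f)\le CsN$. Indeed, a one-dimensional Gaussian density of variance at least 1 sums to $O(1/\Delta)$ over any arithmetic progression of step $\Delta\le1$. ∎

**Theorem 2 (restated).** *In every dimension, some two-class $f$ with $0<A(f)<\infty$ has $A(g)\ge c\sqrt{d\log2d}\,A(f)$.*

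*Proof.* A half-line handles $d=1$, and Proposition 2 handles any bounded range of $d\ge2$. So assume that $m=\lfloor(d-3)/2\rfloor$ exceeds a large constant. A leftover coordinate is unused. For $N\ge\sqrt m$, set
$$T=Nm^{-1/4},\qquad R=m^{1/12},\qquad G(x)=\frac T{\sqrt m}\sum_{i=1}^m\cos(x_i/T).$$
Let $\Omega$ be the set where both $|\sum_i\cos(x_i/T)|$ and $|\sum_i\cos(2x_i/T)|$ are less than $2\sqrt m$. By Chebyshev's inequality, $\Omega$ occupies at least $3/4$ of each period. Condition (9) is checked in Section A.3.

Apply Lemma 10 with $k=m$ and $\omega=N\sqrt{\log m/(1200m)}$. For $x\in\Omega$,
$$\big|H-\tfrac12N^{-4}m^{-N^2/2400}\,\Pi(y)\big|\le m^{-N^2/1200}.\tag{15}$$
Let $N\to\infty$ with $m$ fixed. By (2), $g$ has area at least $c\,m\omega\ge c'N\sqrt{m\log m}$ per unit volume, while $f$ has at most $CN$. Truncation completes the proof. ∎

### A.3 Deferred algebra

**Claim.** *For large $m$, the above $G$, $\Omega$ and $R$ satisfy (9).*

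*Proof.* Fix $x\in\Omega$ and $|\zeta|\le R$. Put $t=\zeta N$, $a=\nabla G(x)$, and $\kappa=|t|/(T\sqrt m)$. Then $\kappa\le m^{-1/6}\le1/8$. The definition of $\Omega$ gives
$$|G(x)|\le2T,\qquad\big|\|a\|^2-\tfrac12\big|\le m^{-1/2}.$$

Let $Q(z)=G(x+z)-G(x)-\sum_i a_iz_i$. If every $|\operatorname{Im}z_i|\le T$, Taylor's theorem gives $|Q(z)|\le\|z\|^2/(T\sqrt m)$. Shifting the contour of the Gaussian integral gives
$$\chi_x(\zeta)=e^{itG(x)-t^2\|a\|^2/2}\;\mathbb Ee^{itQ(Z+ita)}.$$
The shift is valid because $e^{itQ}$ is entire and grows at most exponentially in horizontal strips.

Since $|ta_i|\le\kappa T\le T$, we have $|tQ(Z+ita)|\le2\kappa(\|Z\|^2+|t|^2)$. Also $\mathbb Ee^{2\kappa\|Z\|^2}=(1-4\kappa)^{-m/2}\le2^{m/2}$. Therefore
$$\log\big|e^{t^2/4}\chi_x(\zeta)\big|\le2T|t|+\frac{|t|^2}{2\sqrt m}+2\kappa|t|^2+\frac m2\log2.$$
The four terms are at most $N^2$, $N^2$, $2N^2$ and $N^2$, respectively. ∎

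## B Abstention

*Proof of Theorem 4.* **Upper bound.** Let $\Delta$ be the sum of the $n$ votes. It has mean $nH$ and variance $n(1-H^2)$. By Hoeffding's inequality for a fair coin, abstention implies
$$|\Delta|\le\sqrt{2n\log(2/\alpha)}\le n^{3/4}/2.$$
Where $|H|\ge n^{-1/4}$, Chebyshev's inequality therefore bounds the abstention probability by $8(1-|H|)/\sqrt n$. Slicing gives
$$\int(1-|H|)\le\mathbb E\int|f(x)-f(x+Z)|\,dx\le2A(f).$$
So these inputs contribute at most $16A(f)/\sqrt n$.

By Proposition 1, the remaining set $\{|H|<n^{-1/4}\}$ has volume at most $C\sqrt{\log2d/\log n}\,A(f)$.

**Lower bound.** Where $|H|\le n^{-2}$, the votes are within total variation distance $1/n$ of fair coin flips. PREDICT then abstains with probability at least $1-\alpha-1/n\ge1/4$.

For bounded $d$, take $f=\operatorname{sign}\sin(Nx_1)$ with $N^2=6\log n$, and use (1). For large $d$, take the classifier in (15) with $N^2=7200\log n/\log m$. This choice is admissible once $n$ is large.

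In both cases $|H|\le3n^{-3}$ on at least $3/4$ of the space, and $f$ has area $O(N)$ per unit volume. After truncation, $V_n(f)\ge cA(f)/N$, which is the claimed bound. ∎

## C Gaussian inputs

*Proof of Theorem 5.* Constants here may depend on $s$.

**Upper bound.** Apply Lemma 8 to $h(z)=f(s'z)$ with $\rho=s/s'$, so that $\operatorname{sign}u(z)=g(sz)$. Take $F$ and $M$ from the proof of part (b). By Lemma 7 and Lemma 8(b), the expected number of zeros of $F$ in $[0,2]$ is at most
$$C\,\mathbb E\big[\log M+\log(1/|u(Y)|)\big]\le CK\log2K.$$

Let $\Sigma$ be the reduced boundary of $\{u>0\}$. The map
$$(\theta,z,v)\mapsto(Y,X)=(z\cos\theta-v\sin\theta,\ z\sin\theta+v\cos\theta)$$
on $[0,2]\times\Sigma\times\mathbb R^d$ has Jacobian $|\langle v,\nu(z)\rangle|$. By the area formula, the expected number of $\theta\in[0,2]$ with $Y\cos\theta+X\sin\theta\in\Sigma$ is $2\sqrt{2/\pi}\,\Gamma_s(g)$. Each such $\theta$ is a zero of $F$. Hence $\Gamma_s(g)\le CK\log2K$, with $K\le1+\Gamma^2$.

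**Lower bound.** Apply Lemma 10 with $m=1$, $G(x)=x/\sqrt2$, $\Omega=(-1,1)$, $R=N$ and $\omega=1$. Condition (9) holds because its left side equals $|e^{i\zeta Nx/\sqrt2}|\le e^{N^2}$. Take $k=\lfloor c_2N^2\log N\rfloor$ and $\delta=k^{-2}$, where $c_2>0$ is chosen below.

Let $C_2=4\,\mathbb E\log(1/|\sin y_1|)$ for $y_1\sim\mathcal N(0,s^2)$. Define disjoint open sets
$$U_i=\Big\{x\in\Omega,\ \ |y_i|<\delta,\ \ |y_j|>\delta\text{ for all }j\ne i,\ \ \prod_{j\ne i}|\sin y_j|>e^{-C_2k}\Big\}.$$
By Markov's inequality and a union bound, the conditions that do not involve $y_i$ hold with probability at least some $c>0$ when $N$ is large.

Under those conditions, the main term in (10) has opposite signs at $y_i=\pm\delta$. Its modulus there is at least
$$\tfrac12N^{-4}e^{-k/2-C_2k}\sin\delta.$$
This exceeds $N^{-N^2/100}$ if $c_2$ is small and $N$ is large. So $g$ changes sign on every segment that crosses $U_i$ in the $y_i$ direction.

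By slicing, each $U_i$ contributes a positive constant to $\Gamma_s(g)$. Thus $\Gamma_s(g)\ge cN^2\log N$, while $\Gamma_{s'}(f)\le CN$. Taking $N=\Gamma/C$ completes the proof. ∎
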